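\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Def}{Definition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bW}{\overline{W}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Delay Guarantees in Heterogeneous Cognitive Radios Between Instantaneous and Average Interference Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
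A cognitive radio uplink is studied in which $N$ heterogeneous secondary users (SUs) have Bernoulli arrivals and bounded fading gains that are i.i.d.\ over slots. The primary user (PU) is protected by a \emph{mask}, which for each $m$ puts a hard limit on the interference in any $m$ consecutive slots. For almost every interior arrival vector, a weighted sum of the SUs' delays under any policy is bounded below by the backlog of one traffic shaper fed by a scalar random walk. If a slightly tightened mask still admits the minimum average interference, a frame-based policy attains the bound of the tightened mask up to an additive term, and divides it among the SUs in any prescribed proportion. A sliding window of $M$ slots, whose limit per slot exceeds the minimum average interference by $\eps$, is then analyzed as $\eps\to0$ with $N$ fixed, under a curvature condition that truncated Rayleigh fading satisfies. The delay region over all causal policies is found to leading order, with explicit constants. The result covers windows from any constant factor above the shortest stable one to any constant factor below $M^*=\nu^2\eps^{-2}\log(1/\eps)$, where $\nu^2$ is an explicit variance. For $M=\vartheta M^*$ the optimal weighted delay is $\eps^{-\max(1-\vartheta/2,\,1/2)+o(1)}$. Hence the square-root delay law of Berry and Gallager requires the PU to average its interference over roughly the fourth power of the SUs' delay.
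\end{abstract}

\section{Introduction}
In an underlay cognitive radio (CR) system, secondary users (SUs) may use a licensed channel provided that the primary user (PU) is protected. Protection is customarily expressed as a limit on the interference in every slot, or as a limit on its average over an infinite horizon \cite{Zhang}. When the SUs carry real-time traffic, the designer needs to know which average delays can be promised to them under this protection.

Ewaisha and Tepedelenlio\u{g}lu \cite{ET} posed this question for heterogeneous SUs under both kinds of constraint. Building on \cite{LiNeely}, they optimized over policies that fix a priority list and power parameters for each busy period, and they found that the two constraints lead to very different solutions. A practical receiver lies between the two cases. It can average interference over a codeword or an interleaver, so a per-slot limit is too strict. An infinite-horizon limit, on the other hand, promises it nothing over any finite time. This paper asks which delays are achievable, by any policy, when the PU is protected over finite intervals.

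The two extremes obey different laws. Under per-slot constraints, delay grows as $1/\eps$ when the distance $\eps$ to the stability boundary vanishes \cite{Stolyar,ES}; see \cite{Xie} for recent optimality results in this regime. Under a long-term average constraint with a strictly convex cost, Berry and Gallager \cite{BG} proved a lower bound of order $1/\sqrt\eps$. Neely \cite{Neely} extended it to several users and attained it within a logarithmic factor. These results do not say which law applies when the averaging time is long but finite.

Sliding-window limits have been studied for electromagnetic exposure, where feedback controllers \cite{Tornevik} and a drift-plus-penalty heuristic \cite{Maggi} ensure compliance. Delay optimality is not established there. A window budget is also a reusable resource with a deterministic usage time. For $M$ reusable units and a smooth reward, Balseiro, Ma and Zhang \cite{BMZ} show that the best stock-dependent prices lose a fraction $M^{-2/3}$ of the reward, up to logarithms. Their model has no queue. Finite data and energy buffers are studied for a sensor node in \cite{SK}. We know of no characterization of the optimal delay in a fading channel under a window constraint, even for one user.

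Technically, our starting points are the greedy shaper of network calculus \cite{LBT} and the workload and discrete-review ideas of heavy-traffic theory \cite{HL}. The Gaussian random walk in Theorem \ref{thm:long} also describes queues with many deterministic servers \cite{JMM}. In those works a job requires a given amount of service, whereas here the interference that a packet causes depends on when and how it is sent. For short windows we use Shepp's folding of a moving sum into non-colliding paths \cite{Shepp}, the ground state of impenetrable particles \cite{Gir}, a discrete form of the variational bound in \cite{BD}, and Talagrand's transport inequality \cite{Tal}.

The contributions are as follows: i) a reduction of the $N$-user problem under an arbitrary mask to one scalar shaper, with a pathwise lower bound and a frame-based policy that meets it for a slightly tightened mask, up to an additive term; ii) the leading-order delay region under a long sliding window, up to an additive $O(\eps^{-1/2}\log^3(1/\eps))$; iii) under a curvature condition, the leading-order delay region for short stable windows; and iv) under the same condition, the sharp window length at which the square-root law appears. The number of SUs and the statistics are fixed and known throughout, and the arrival vector must lie outside a set of measure zero. Items ii)--iv) are limits as $\eps\to0$.

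Section \ref{sec:model} gives the model and Section \ref{sec:problem} the problem. Section \ref{sec:policy} presents the policy and the theorems, and Section \ref{sec:perf} their consequences. Section \ref{sec:concl} concludes. The proofs are in the appendices.

Vectors are bold, $\one$ is the all-ones vector, logarithms are natural and $x^+=\max(x,0)$. For a process $X_t$ we write $\av{X}=\limsup_T T^{-1}\sum_{t\le T}\E X_t$. The letter $C$ denotes constants that may change from line to line. Unless stated otherwise, these and the constants in $O(\cdot)$ depend only on the system of Section \ref{sec:model}.

\section{System Model}\label{sec:model}
A base station (BS) serves $N$ SUs on one channel, which an always-active PU also uses. The model follows \cite{ET}, except that we impose no minimum power and let one slot carry parts of consecutive packets.

\subsection{Channel and Interference Model}
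In slot $t$, SU $i$ has a power gain $\gamma_i^{(t)}\geq0$ to the BS and a gain $g_i^{(t)}>0$ to the PU. The vector $\xi_t$ of all gains is bounded and i.i.d.\ over slots. Its law is otherwise arbitrary. An \emph{action} selects at most one SU $i$ and a power $0\le P\le\min(P_{\max},I_{\rm inst}/g_i^{(t)})$. It offers that SU the service $\log(1+P\gamma_i^{(t)})$ and causes the interference $x_t=Pg_i^{(t)}$. The vector of offered services is $\bR_t$.

\subsection{Queuing Model}
Packets of length $L$ arrive in independent Bernoulli streams, with parameters in $(0,1)$, that are independent of the gains. Let $\bA_t\in\{0,L\}^N$ be the arriving data and $\bl=\E\bA_t$. The backlogs satisfy $\bQ_0=\mathbf 0$ and
\[
\bQ_t=(\bQ_{t-1}+\bA_t-\bR_t)^+ .
\]
In accordance with Little's law, the average delay of SU $i$ is $\bW_i=\av{Q_i}/\lambda_i$. Counting whole packets in a first-come-first-served buffer changes this by at most the constant $L/\lambda_i$. A policy is \emph{stable} if all the $\bW_i$ are finite.

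\subsection{Transmission Process}
A \emph{causal} policy chooses the action of slot $t$ from all gains and arrivals up to and including that slot, and from private randomness. No other restriction is made. An SU that runs out of data pads its transmission. We write $\cF_t$ for the history through slot $t$.

\section{Problem Statement}\label{sec:problem}
\subsection{Interference Masks}
\begin{Def}
A \emph{mask} is a function $\alpha:\{1,2,\dots\}\to[0,\infty]$. A policy \emph{obeys} it if, almost surely,
\begin{equation}\label{eq:mask}
x_{t+1}+\dots+x_{t+m}\le\alpha(m)\qquad\text{for all }t\ge0,\ m\ge1 .
\end{equation}
The \emph{window} $(M,I)$ is the mask with $\alpha(M)=MI$ and $\alpha(m)=\infty$ for $m\neq M$.
\end{Def}
The window with $M=1$ is an instantaneous constraint, and $M\to\infty$ corresponds to an average constraint. Several simultaneous windows form a mask, and so does a token bucket. Our problem is to determine the vectors $(d_1,\dots,d_N)$ for which some causal policy obeys \eqref{eq:mask} and has $\bW_i\le d_i$ for every $i$.

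\subsection{Minimum Average Interference}
A \emph{rule} chooses one action from the current gains and independent randomness. The pairs $(\E\bR,\E x)$ produced by rules form a compact convex set \cite{Aumann}. Hence
\[
\Phi(\bmu)=\min\{\E x:\ \E\bR=\bmu\}
\]
is convex. We call its domain the rate region, and fix a rule $\pi_{\bmu}$ that attains the minimum. Put $\Phi_0=\Phi(\bl)$.

\begin{Def}
An interior point $\bl$ of the rate region is \emph{smooth} if, for some vector $\bw$ and matrix $H$,
\[
\varphi(\bmu)\triangleq\Phi(\bmu)-\Phi_0-\bw\cdot(\bmu-\bl)=\tfrac12(\bmu-\bl)^TH(\bmu-\bl)+o(|\bmu-\bl|^2).
\]
It is \emph{curved} if, in addition, $H$ is positive definite and the interference $x^*$ of $\pi_{\bl}$ has variance $\sigma^2>0$. We then put $\kappa=\bw^TH^{-1}\bw$.
\end{Def}
By Alexandrov's theorem on convex functions \cite{EG}, almost every interior $\bl$ is smooth, whatever the fading law.

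\begin{lma}\label{lem:curved}
Suppose that the gains are independent and have densities, and that each $\log\gamma_i$ has a bounded density, as in truncated Rayleigh fading. Then every smooth $\bl$ is curved.
\end{lma}
\begin{proof}See Appendix \ref{app:curved}.\end{proof}

From now on $\bl$ is smooth. Let $s(\xi)$ be the largest value of $\bw\cdot\bR-x$ over the actions in state $\xi$. The \emph{regret} of an action is $\rho=s(\xi)-\bw\cdot\bR+x\ge0$. Since $\E s(\xi)=\max_{\bmu}(\bw\cdot\bmu-\Phi(\bmu))=\bw\cdot\bl-\Phi_0$, a rule with mean service $\bmu$ has
\begin{equation}\label{eq:regret}
\E\rho=\E x-\Phi_0-\bw\cdot(\bmu-\bl)\ge\varphi(\bmu),
\end{equation}
with equality for $\pi_{\bmu}$. The rule $\pi_{\bl}$ has zero regret and serves every SU with positive probability, so every $w_i$ is positive.

Define
\[
\zeta_t=\bw\cdot\bA_t-s(\xi_t)-\Phi_0,\qquad S_t=\sum_{r=1}^t\zeta_r,\qquad \nu^2=\Var\zeta_t>0 .
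\]
The $\zeta_t$ are bounded, i.i.d.\ and centered, and no policy affects them. In every slot,
\begin{equation}\label{eq:identity}
\bw\cdot(\bA_t-\bR_t)=\zeta_t-(x_t-\Phi_0)+\rho_t .
\end{equation}
Because $\rho_t\ge0$, each upward excursion of $S$ must appear either as backlog at the SUs or as interference at the PU.

\section{Proposed Power Allocation and Scheduling Algorithm}\label{sec:policy}
\subsection{A Scalar Benchmark}
The \emph{margin} of a mask is $a(m)=\alpha(m)-m\Phi_0$. Let $a^*(0)=0$, and let $a^*(m)$ be the minimum of $\sum_ja(m_j)$ over all ways of writing $m$ as a sum of positive integers $m_j$. Put
\begin{equation}
Y_a(t)=\max_{0\le m\le t}\,[S_t-S_{t-m}-a^*(m)],\qquad
\Lambda(a)=\E\sup_{m\ge0}\,[S_m-a^*(m)] .
\end{equation}
The process $Y_a$ is the backlog of a greedy shaper with curve $a$ and signed input $S$.

\subsection{Algorithm for an Arbitrary Mask}
The policy has two parameters. The first is a vector $\bp\ge\mathbf 0$ with $\bw\cdot\bp=1$, which says how the backlog is to be shared. The second is a frame length $\ell$. For a constant $C_0$, set
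\begin{equation}\label{eq:param}
D=\sqrt\ell\,\log\ell,\qquad\delta=D^2/\ell^2,\qquad a_\ell(m)=a(m)-C_0(\delta m+D).
\end{equation}
Also set $\hat a(m)=a_\ell(m)+2\delta m$ and $\Pi\bn=\bn-(\bw\cdot\bn)\bp$. Frame $k$ consists of slots $(k-1)\ell+1,\dots,k\ell$. Initially $u_1=0$ and $\bn_0=\mathbf 0$.

\medskip\noindent{\bf Shaping Policy} (frame $k$):
\begin{enumerate}
\item The BS sets the nominal rate
\begin{equation}\label{eq:nominal}
\bmu_k=\bl+\delta\one+(u_k\bp+\Pi\bn_{k-1})/\ell
\end{equation}
and applies $\pi_{\bmu_k}$ in each slot.
\item Within the frame it keeps the running sums of $(\bA_t-\bl)-(\bR_t-\bmu_k)$, of $x_t-\Phi(\bmu_k)$ and of $\zeta_t$. If a slot would take any component outside $[-D,D]$, the frame is \emph{interrupted}: all SUs are silent in that slot and for the rest of the frame.
\item Let $\bn_k$ and $e_k$ be the first two sums at the end of the frame, or just before the interruption. For integers $t$ define
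\[
\tilde S_t=\sum_{j\ge1:\ j\ell\le t}(\bw\cdot\bn_j+e_j),\qquad F(t)=\inf_{m\ge0}\,[\tilde S_{t-m}+\hat a^*(m)] .
\]
The BS sets $u_{k+1}=F(k\ell)-F((k-1)\ell)-e_k$.
\end{enumerate}

\begin{thm}\label{thm:mask}
Let $\bl$ be smooth and let $\alpha$ be any mask.

(a) Every policy that obeys $\alpha$, causal or not, has $\bw\cdot\bQ_t\ge Y_a(t)$ for all $t$. Consequently
\[
\sum_iw_i\lambda_i\bW_i\ge\Lambda(a).
\]

(b) There are $C_0$ and $\ell_0$, independent of $\alpha$ and $\bp$, with the following property. If $\ell\ge\ell_0$ and $a_\ell\ge0$, the Shaping Policy obeys $\alpha$, and $Q_{i,t}\le p_iY_{a_\ell}(t)+\Xi_t$ for all $i$ and $t$, where $\Xi_t\ge0$ and $\av{\Xi}\le C_0D$. Consequently
\[
\lambda_i\bW_i\le p_i\Lambda(a_\ell)+C_0D\qquad\text{for every }i .
\]
\end{thm}
\begin{proof}See Appendix \ref{app:mask}.\end{proof}

The policy passes the walk $S$ on to the PU as fast as the mask allows, and $F$ is the resulting plan for the cumulative excess interference. The term $u_k$ keeps the actual interference on this plan. The term $\Pi\bn_{k-1}$ moves the remaining backlog to the SUs chosen by $\bp$. Both terms change the rates by $O(D/\ell)$, so their regret is only $O(\delta)$ per slot.

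Up to tie-breaking, $\pi_{\bmu}$ maximizes $y_i\log(1+P\gamma_i)-Pg_i$ over $i$ and $P$, where $\mathbf y$ is a subgradient of $\Phi$ at $\bmu$. This is water-filling, and takes $O(N)$ operations per slot once $\mathbf y$ has been found for the frame. For a window, the plan obeys $F(t)=\min(\tilde S_t,F(t-M)+\hat a(M))$.

\subsection{Long Windows}
For the window $(M,I)$ let $\eps=I-\Phi_0>0$. With $G$ standard normal, define
\begin{equation}
\Psi(\beta)=\sum_{k\ge1}\frac{\E(G-\beta\sqrt k)^+}{\sqrt k},\qquad
\Delta_{\rm L}=\nu\sqrt M\;\Psi\!\left(\frac{\eps\sqrt M}{\nu}\right).
\end{equation}
The function $\Psi$ is the expected maximum of a standard Gaussian random walk with drift $-\beta$.

\begin{thm}\label{thm:long}
Let $\bl$ be smooth. The following hold as $\eps\to0$, uniformly in $M$ and $\bp$.

(a) Every policy that obeys the window has $\sum_iw_i\lambda_i\bW_i\ge\Delta_{\rm L}-O(\log(1/\eps))$.

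(b) If $M\ge\eps^{-3/2}\log^5(1/\eps)$, the Shaping Policy with $\ell=\lceil\eps^{-1}\log^4(1/\eps)\rceil$ obeys the window and has
\[
\lambda_i\bW_i\le(1+o(1))\,p_i\Delta_{\rm L}+O\big(\eps^{-1/2}\log^3(1/\eps)\big)\qquad\text{for every }i.
\]

(c) If $\bl$ is curved, every causal policy that obeys the window has $\sum_iw_i\lambda_i\bW_i\ge\eps^{-1/2}/C$.
\end{thm}
\begin{proof}See Appendix \ref{app:long}.\end{proof}

Part (c) is the bound of \cite{BG,Neely} in the present model. It shows that, for curved $\bl$, the additive term in (b) is necessary apart from its logarithms.

\subsection{Short Windows}
When $M$ is of order $\eps^{-3/2}$, merely keeping the interference inside the window uses up a fixed fraction of the margin. The amount used has the exponent $2/3$ familiar from \cite{BMZ}. To find the delay we need its constant, and we need it conditionally on the backlog. For curved $\bl$ put
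\begin{equation}\label{eq:c}
c=\min_{z>0}\Big(z+\frac{\pi^2\sigma^4}{6\kappa z^2}\Big)=\frac32\Big(\frac{\pi^2\sigma^4}{3\kappa}\Big)^{1/3},\qquad
\Delta_{\rm S}=\frac{\nu^2}{2(\eps-cM^{-2/3})}.
\end{equation}

\begin{thm}\label{thm:short}
Let $\bl$ be curved and fix $\eta_0\in(0,1)$. The following hold as $\eps\to0$, uniformly in $M$ and $\bp$.

(a) If $M\le(1-\eta_0)(c/\eps)^{3/2}$, no causal policy that obeys the window is stable.

(b) If $(1+\eta_0)(c/\eps)^{3/2}\le M\le\eps^{-5/3}$, every causal policy that obeys the window has $\sum_iw_i\lambda_i\bW_i\ge(1-o(1))\Delta_{\rm S}$.

(c) In the range of (b), some causal policy obeys the window and has $\lambda_i\bW_i\le(p_i+o(1))\Delta_{\rm S}$ for every $i$.
\end{thm}
\begin{proof}See Appendices \ref{app:lower} and \ref{app:upper}.\end{proof}

The policy in (c) samples its plan from a conditioned Gaussian law. We make no claim about its computational cost.

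\section{Delay Performance}\label{sec:perf}
The results in this section are analytical. Let $M^*=\nu^2\eps^{-2}\log(1/\eps)$ and $\beta=\eps\sqrt M/\nu$, so that $\Delta_{\rm L}=\nu^2\beta\Psi(\beta)/\eps$. Appendix \ref{app:long} shows that
\begin{equation}\label{eq:psi}
\Psi(\beta)\sim\frac1{2\beta}\quad(\beta\to0),\qquad
\Psi(\beta)\sim\frac{e^{-\beta^2/2}}{\sqrt{2\pi}\,\beta^2}\quad(\beta\to\infty).
\end{equation}

\subsection{Per-User Performance}
\begin{cor}
Let $\bl$ be curved, fix $\eta_0\in(0,1)$, and let $(1+\eta_0)(c/\eps)^{3/2}\le M\le(1-\eta_0)M^*$. Put $\Delta=\Delta_{\rm S}$ if $M\le\eps^{-5/3}$ and $\Delta=\Delta_{\rm L}$ otherwise. Fix $q_1,\dots,q_N>0$. For all small $\eps$, the requirements $\bW_i\le q_i\Delta$ can be met by a causal policy obeying the window if $\sum_iw_i\lambda_iq_i>1$. They cannot be met if $\sum_iw_i\lambda_iq_i<1$.
\end{cor}
\begin{proof}
Here $\beta^2\le(1-\eta_0)\log(1/\eps)$. By \eqref{eq:psi}, the additive terms in Theorem \ref{thm:long} are $o(\Delta_{\rm L})$. Apply Theorems \ref{thm:long} and \ref{thm:short} with $p_i$ proportional to $\lambda_iq_i$.
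\end{proof}
To leading order, therefore, one linear inequality describes the whole delay region. The weight $w_i$ is the marginal interference of SU $i$'s traffic. A badly located SU can be given any share of the total, and the inequality states the cost to the others. Without individual requirements, the least sum of delays, which is the objective in \cite{ET}, is $(1+o(1))\Delta/\max_iw_i\lambda_i$.

\subsection{Total System Performance}
Let $W^*$ be the infimum of $\sum_iw_i\lambda_i\bW_i$ over causal policies that obey the mask. Table \ref{tab} follows from Theorems \ref{thm:long} and \ref{thm:short} and \eqref{eq:psi}.

\begin{table}[h]
\centering
\caption{Optimal weighted delay as $\eps\to0$, for curved $\bl$}\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|}\hline
Window length & $W^*$\\\hline
$M\le(1-\eta_0)(c/\eps)^{3/2}$ & $\infty$\\
$(1+\eta_0)(c/\eps)^{3/2}\le M=o(\eps^{-2})$ & $(1+o(1))\,\nu^2/\big(2(\eps-cM^{-2/3})\big)$\\
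$M\sim\beta^2\nu^2\eps^{-2}$, $\beta>0$ fixed & $(1+o(1))\,\nu^2\beta\Psi(\beta)/\eps$\\
$M\sim\vartheta M^*$, $0<\vartheta\le1$ & $\eps^{-(1-\vartheta/2)+o(1)}$\\
$M\ge M^*$ & $\eps^{-1/2+o(1)}$\\\hline
\end{tabular}
\end{table}

For $\eps^{-3/2}\ll M\ll\eps^{-2}$, the window uses a vanishing fraction of the margin, so in terms of throughput it acts as an average constraint. Yet the delay is $\nu^2/(2\eps)$ to leading order, which is the growth rate typical of an instantaneous constraint. Lengthening the window within this range gains nothing to leading order.

Theorem \ref{thm:mask} also covers a hard cap $X_{\max}$ on a virtual interference queue that is drained at rate $I$ and updated every slot. This is the mask $\alpha(m)=mI+X_{\max}$, for which $\Lambda(a)=\E(\sup_m(S_m-\eps m)-X_{\max})^+$. The variable $\eps\sup_m(S_m-\eps m)$ converges in law to an exponential variable of mean $\nu^2/2$ \cite{King2}, and its mean converges by \eqref{eq:gauss} below with $M=1$. Suppose that $\bl$ is smooth and $\eps X_{\max}\to b\in(0,\infty)$. With the frame length of Theorem \ref{thm:long}, the two bounds of Theorem \ref{thm:mask} then agree to leading order, and $W^*\sim(\nu^2/2\eps)e^{-2b/\nu^2}$.

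\section{Conclusion}\label{sec:concl}
Arrivals and fading generate one random walk that scheduling and power control cannot cancel. The PU's mask determines how much of it can be passed on as interference, and the rest becomes delay that can be shared freely among the SUs. For a sliding window and a small margin, this gives the transition from the $1/\eps$ law to the square-root law.

The delay remains undetermined for windows within a factor $1+o(1)$ of the stability threshold. For $M\ge M^*$ our bounds differ by logarithmic factors. Correlated fading, a growing number of SUs and additional long-term power budgets are not treated.

\appendices
\section{Proof of Theorem \ref{thm:mask}}\label{app:mask}
For part (a), sum \eqref{eq:identity} over the $m$ slots ending at $t$. Applying \eqref{eq:mask} to each piece of a partition of these slots gives $\sum(x_r-\Phi_0)\le a^*(m)$. Since regrets and backlogs are nonnegative, $\bw\cdot\bQ_t\ge S_t-S_{t-m}-a^*(m)$. By time reversal and monotone convergence, $\E Y_a(t)$ increases to $\Lambda(a)$. This proves (a).

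Part (b) uses two lemmas. The first is Kingman's bound \cite{King1}.

\begin{lma}\label{lem:king}
Let $X_k$ be bounded and adapted, with conditional mean at most $-m_1<0$ and conditional second moment at most $m_2$ given the past. Then $U_k=\max_{0\le j\le k}\sum_{i=j+1}^kX_i$ has $\av U\le m_2/(2m_1)$.
\end{lma}
\begin{proof}
From $U_k=(U_{k-1}+X_k)^+$ we get $\E U_k^2\le\E U_{k-1}^2-2m_1\E U_{k-1}+m_2$. Sum over $k$.
\end{proof}
We call $U_k$ the \emph{reflected sum} of the $X_k$.

\begin{lma}\label{lem:bal}
Divide time into periods of $T$ slots, with $T$ large and $1\le T\delta\le D\le T$. Let
\[
\bmu_k=\bl+\delta\one+(u_k\bp+\Pi\bn_{k-1})/T,
\]
where $u_k$ and $\bn_k$ are surely $O(D)$. Let $\chi_k$ be adapted indicators whose conditional mean, given the earlier periods, is at most $T^{-3}$. Suppose that when $\chi_k=0$, the partial sums of $(\bA_t-\bl)-(\bR_t-\bmu_k)$ in period $k$ are $O(D)$ and the complete sum is $\bn_k$. Let $U_k$ be the reflected sum of $\bw\cdot\bn_k-u_k$. Then $Q_{i,t}\le p_iU_k+\Xi_t$ for $t$ in period $k+1$, where $\Xi_t\geq0$ and $\av\Xi=O(D)$.
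\end{lma}
\begin{proof}
The backlog $Q_{i,t}$ is the largest sum of $A_i-R_i$ over an interval ending at $t$. Over the whole of period $j$, the sum of $\bA-\bR$ is at most
\[
(\bw\cdot\bn_j-u_j)\bp+\Pi(\bn_j-\bn_{j-1})+(CT\chi_j-T\delta)\one .
\]
The middle terms telescope to $O(D)$, uniformly in $\bp$ because $p_i\le1/w_i$. A part of period $j$ contributes $O(D)$ if $\chi_j=0$, and at most $CT-T\delta$ otherwise. So we may take $\Xi_t$ to be $O(D)+CT\chi_{k+1}$ plus the reflected sum of $CT\chi_j-T\delta$. By Lemma \ref{lem:king}, this reflected sum has average $O(T\delta)=O(D)$.
\end{proof}

\emph{Properties of the plan.} Each jump of $\tilde S$ is surely $O(D)$. Since $\hat a\ge0$ and $\tilde S_t=0$ for $t\leq0$, the definition of $F$ gives $F(0)=0$ and $F\le\tilde S$. It also gives
\begin{equation}\label{eq:plan}
F(t+m)-F(t)\le\hat a(m),\qquad |F(t)-F(t')|=O(D)\ \text{ if }|t-t'|\le\ell .
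\end{equation}
The first relation uses $\hat a^*(m'+m)\le\hat a^*(m')+\hat a(m)$. The second holds because every finite term of the infimum changes by $O(D)$. These constants do not depend on $C_0$ or on the mask. Thus $u_k=O(D)$ and $|\bmu_k-\bl|=O(D/\ell)$. For large $\ell$ the rule $\pi_{\bmu_k}$ exists and $\varphi(\bmu_k)=O(\delta)$. Step 3 telescopes to
\begin{equation}\label{eq:tele}
\sum_{j\le k}(u_j+e_j)=F((k-1)\ell)+e_k=F(k\ell)+O(D).
\end{equation}

\emph{The mask is obeyed.} Since $\bw\cdot\Pi\bn=0$, we have $\ell(\Phi(\bmu_k)-\Phi_0)=u_k+O(\ell\delta)$. A silent slot has $x_t\le\Phi(\bmu_k)$. Hence the sum of $x_t-\Phi_0$ is at most $u_k+e_k+O(\ell\delta)$ over frame $k$, and at most $O(D)$ over any subinterval of it. An interval consists of whole frames and at most two such subintervals. By \eqref{eq:plan} and \eqref{eq:tele},
\[
\sum_{r=t+1}^{t+m}(x_r-\Phi_0)\le F(t+m)-F(t)+O(D+\delta m)\le a(m)
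\]
when $C_0$ is large enough.

\emph{The backlog.} Let $\chi_k$ indicate that frame $k$ is interrupted. Given the past, the increments prescribed in Step 2 are bounded, centered and i.i.d. Hoeffding's maximal inequality bounds the conditional mean of $\chi_k$ by $C\exp(-\log^2\ell/C)$. So Lemma \ref{lem:bal} applies with $T=\ell$. By \eqref{eq:tele},
\[
\sum_{j\le k}(\bw\cdot\bn_j-u_j)=\tilde S_{k\ell}-F(k\ell)+O(D).
\]
Since $\tilde S\ge F$, it follows that $U_k\le\tilde S_t-F(t)+O(D)$ for $t$ in frame $k+1$. Define
\[
\Xi'_t=\max_{0\le r\le t}\big[(\tilde S_t-S_t)-(\tilde S_r-S_r)-\delta(t-r)\big].
\]
We have $\hat a^*(m)=a_\ell^*(m)+2\delta m$ and $a_\ell^*\geq0$. Treating $m\le t$ and $m>t$ separately in the definition of $F$ gives
\[
\tilde S_t-F(t)\le Y_{a_\ell}(t)+\Xi'_t+(S_t-\delta t)^+ .
\]
The mean of the last term tends to zero as $t\to\infty$. It remains to show $\av{\Xi'}=O(D)$.

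By \eqref{eq:identity}, an uninterrupted frame has $\bw\cdot\bn_k+e_k=\sum\zeta_t+\sum(\rho_t-\varphi(\bmu_k))$. Put
\[
X_k=\sum_{t\text{ in frame }k}(\rho_t-\varphi(\bmu_k))+C\ell\chi_k-\ell\delta,
\]
where $\rho_t$ is the regret of the action that $\pi_{\bmu_k}$ prescribes, whether or not it is taken. For large $C$, the variable $X_k$ bounds the increment of $\tilde S_t-S_t-\delta t$ over frame $k$, and over any part of that frame if it is interrupted. A part of an uninterrupted frame contributes $O(D)$. Hence $\Xi'_t$ is at most $O(D)+C\ell\chi_{k+1}$ plus the reflected sum of the $X_k$.

The regrets are bounded and nonnegative, with conditional mean $\varphi(\bmu_k)=O(\delta)$. Their centered sum therefore has conditional variance $O(\ell\delta)$. As $\ell\delta=\log^2\ell$, Lemma \ref{lem:king} applies with $m_1=\ell\delta/2$ and $m_2=O(\ell^2\delta^2)$. It gives $\av{\Xi'}=O(D)$. \hfill$\blacksquare$

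\section{Proof of Theorem \ref{thm:long}}\label{app:long}
We use the mean central limit theorem \cite{Gold} in the following form. A sum of $n$ i.i.d.\ bounded centered variables of positive variance, coupled by quantiles to a normal variable of the same mean and variance, differs from it by at most $C$ in $L^1$. The constant does not depend on $n$.

For a window, $a^*(kM)=kM\eps$, and $a^*$ is infinite off the multiples of $M$. Spitzer's formula for the expected maximum of a random walk \cite{Spitzer} gives
\[
\Lambda(a)=\sum_{k\ge1}k^{-1}\E(S_{kM}-kM\eps)^+ .
\]
Replacing $S_{kM}$ by $\nu\sqrt{kM}\,G$ changes term $k$ by at most $C/k$. By Hoeffding's inequality, term $k$ of either series is at most $C(k\eps)^{-1}e^{-k\eps^2/C}$. The terms with $k>\eps^{-3}$ therefore sum to $o(1)$. Uniformly in $M\ge1$,
\begin{equation}\label{eq:gauss}
\Lambda(a)=\nu\sqrt M\,\Psi(\eps\sqrt M/\nu)+O(\log(1/\eps)).
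\end{equation}
Part (a) follows from Theorem \ref{thm:mask}(a).

The function $\Psi$ is positive and continuous. As $\beta\to0$, comparison with an integral gives $\Psi(\beta)\sim(2/\beta)\int_0^\infty\E(G-y)^+dy=1/(2\beta)$. As $\beta\to\infty$, the term $k=1$ dominates. This proves \eqref{eq:psi}.

In part (b), $\delta=O(\eps/\log^2(1/\eps))$ and $D=O(\eps^{-1/2}\log^3(1/\eps))$. So $a_\ell$ is the margin of a window of length $M$ with $\eps'=\eps(1-O(\log^{-2}(1/\eps)))$ in place of $\eps$. Let $\beta'=\eps'\sqrt M/\nu$. If $\beta^2\le4\log(1/\eps)$, then $\beta'/\beta\to1$ and $\beta^2-\beta'^2\to0$. Continuity and \eqref{eq:psi} then give $\Psi(\beta')=(1+o(1))\Psi(\beta)$. Otherwise $\nu\sqrt M\,\Psi(\beta')\le C\eps^{-1}e^{-\beta'^2/2}=o(1)$. Theorem \ref{thm:mask}(b) and \eqref{eq:gauss} now give (b).

Part (c) and the next two appendices use the following lemma.

\begin{lma}\label{lem:slot}
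Let $\bl$ be curved and $\eta>0$. A rule whose mean regret is at most $r$ satisfies
\[
|\E x-\Phi_0|\le\sqrt{2\kappa(1+\eta)r}+C_\eta r,\qquad \E|x-x^*|\le C\sqrt r,
\]
where $x^*$ is the interference of $\pi_{\bl}$ on the same gains.
\end{lma}
\begin{proof}
Let $\bmu$ be the mean service. By \eqref{eq:regret}, $\varphi(\bmu)\le r$ and $|\E x-\Phi_0|\le|\bw\cdot(\bmu-\bl)|+r$. If $r$ is small, convexity and $H\succ0$ force $\bmu$ to be close to $\bl$. Then Cauchy--Schwarz gives
\[
(\bw\cdot(\bmu-\bl))^2\le\kappa\,(\bmu-\bl)^TH(\bmu-\bl)\le2\kappa(1+\eta)r .
\]
For other $r$ the first bound holds because $x$ is bounded.

Now run the given rule and $\pi_{\bl}$ together. Taking whichever action has the larger interference defines a rule with mean regret at most $r$. So does taking the smaller. The mean interferences of these two rules differ by $\E|x-x^*|$. The first bound and boundedness of $x$ thus imply the second.
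\end{proof}
The case $r=0$ shows that $x^*$ is a function of the gains. We write $x_t^*$ for its value in slot $t$.

\emph{Conventions for the lower bounds.} Consider a stable causal policy and let $V_t=\bw\cdot\bQ_t$. Here and in Appendix \ref{app:lower}, we add the $\bw$-weighted padding to $\rho_t$. Then $\rho_t$ is still bounded and
\begin{equation}\label{eq:V}
V_t-V_{t-1}=\zeta_t-(x_t-\Phi_0)+\rho_t .
\end{equation}
Given $\cF_{t-1}$, the action of slot $t$ is a rule, because $\bA_t$ is independent of $\xi_t$. So Lemma \ref{lem:slot} holds conditionally, with $r_t=\E[\rho_t\mid\cF_{t-1}]$.

In these lower bounds we take $\av\cdot$ as a limit along a fixed free ultrafilter. It is then linear, shift invariant on bounded sequences, and at most the upper limit. Bounded increments give $V_T^2\le C\sum_{t\le T}V_t$. Hence stability implies $\E V_T=o(T)$.

Let $X_t$ have increments bounded by $C_1$ and $\E|X_t|=o(t)$. For $R>0$ put $\hat X=\min(X^+,R)$. Averaging the increments of the convex function with derivative $2\min(x^+,R)$ gives
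\begin{equation}\label{eq:drift}
2\av{\hat X_{t-1}(X_t-X_{t-1})}+\av{(X_t-X_{t-1})^2\,1\{C_1\le X_{t-1}\le R-C_1\}}\le0 .
\end{equation}

\emph{Part (c).} By \eqref{eq:V}, $\av\rho=\av x-\Phi_0\le\eps$. Split the increment \eqref{eq:V} into $\zeta_t-(x_t^*-\Phi_0)$ and $\rho_t-(x_t-x_t^*)$. The first term is centered, is independent of the past, and has variance at least $\Var(\bw\cdot\bA_t)>0$. The second has average absolute value $O(\sqrt\eps)$, by Lemma \ref{lem:slot} and Jensen's inequality. Apply \eqref{eq:drift} with $X=V+C_1$ and $R=2\av V+3C_1$. By Markov's inequality the indicator has average at least $1/2$. Hence $\Var(\bw\cdot\bA_t)/2\le CR\sqrt\eps$, which proves (c). \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:short}, Parts (a) and (b)}\label{app:lower}
A quantity is called \emph{negligible} if it is $O(M^{-k})$ for every $k$.

On the simplex $\{0<z_1<\dots<z_K<\mathcal L\}$, the function $\det[\sin(\pi jz_k/\mathcal L)]_{j,k}$ has constant sign and vanishes on the boundary. The principal Dirichlet eigenvalue of $-\frac12\nabla^2$ on this simplex is therefore
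\begin{equation}\label{eq:eig}
E_K(\mathcal L)=\frac{\pi^2}{2\mathcal L^2}\sum_{j=1}^Kj^2=\frac{\pi^2K^3}{6\mathcal L^2}\Big(1+\frac1K\Big)\Big(1+\frac1{2K}\Big).
\end{equation}
For paths $f_1,\dots,f_K$ that start at zero, put $f_0=f_{K+1}=0$ and
\[
\Gamma(f)=\sum_{k=0}^K\max_t\,(f_{k+1}(t)-f_k(t)).
\]

\begin{lma}\label{lem:bm}
Let $B_1,\dots,B_K$ be independent standard Brownian motions on $[0,\tau]$. For $b>0$ and $0<\eta<1$,
\[
-\log\E e^{-b\Gamma(B)}\ge K\min_{z>0}\Big[(1-\eta)bz+\frac{\tau\pi^2}{6z^2}\Big]-(K+1)\log\frac1\eta .
\]
\end{lma}
\begin{proof}
Take $K+1$ independent exponential spacings of rate $b$, with partial sums $z_1<\dots<z_K<\mathcal L$. Given $B$, the probability that the paths $z_k-B_k$ stay ordered inside $(0,\mathcal L)$ is $e^{-b\Gamma(B)}$. Given $\mathcal L$, the starting point is uniform on the simplex. By the spectral theorem, the same event then has probability at most $e^{-\tau E_K(\mathcal L)}$. Finally, $\tau E_K(\mathcal L)+(1-\eta)b\mathcal L$ is at least $K$ times the displayed minimum, and $\E e^{(1-\eta)b\mathcal L}=\eta^{-(K+1)}$.
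\end{proof}

For $t\ge M$, let $Z_t=MI-\sum_{r=t-M+1}^tx_r\ge0$ be the unused budget of the window ending at $t$.

\begin{lma}\label{lem:waste}
For each $\eta_1\in(0,c)$ there are $K$ and $M_0$ with the following property. For every $M\ge M_0$, every causal policy that obeys a window of length $M$, and every $t_0\ge M$,
\[
\E\Big[\sum_{t=t_0+1}^{t_0+(K+1)M}(\rho_t+Z_t/M)\ \Big|\ \cF_{t_0}\Big]\ge(K+2)(c-\eta_1)M^{1/3}.
\]
\end{lma}
\begin{proof}
Fix $\eta\in(0,1)$, $\tau\ge1$ and integers $K,J$. Put $h=M^{1/3}$, $n=J\lfloor\tau h^2/J\rfloor$ and $\theta=\kappa(1+\eta)/\sigma^2$. Fix $t_1\ge t_0$ and condition on $\cF_{t_1}$. For $1\le k\le K$, \emph{segment} $k$ is the set of $n$ slots that follow time $t_1+(k-1)M$. Let $X_k(j)$ be the sum of $x_t-\Phi_0$ over its first $j$ slots. Since $Z_{t_1+kM+j}\ge0$,
\begin{equation}\label{eq:fold}
\max_j\,(X_{k+1}(j)-X_k(j))\le Z_{t_1+kM},\qquad1\le k<K .
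\end{equation}
Let $r$ be the expected total regret on the segments, and put
\[
\Theta=r+\frac\tau h\sum_{k=1}^{K-1}\E Z_{t_1+kM}.
\]
We show that $\Theta\ge K\tau(c-\eta_1/2)$ for suitable parameters. We may assume $r\le K\tau c$. The error terms below are then uniform over policies and histories.

\emph{Step 1: separating the drift.} By Lemma \ref{lem:slot}, $\E[x_t\mid\cF_{t-1}]-\Phi_0=v_t+O(r_t)$, where $v_t$ is predictable and $v_t^2\le2\kappa(1+\eta)r_t$. The martingale part of $x_t-x_t^*$ has conditional variance $O(\sqrt{r_t})$. Its total variance over the segments is $O(\sqrt{Knr})=O(h)$, for fixed parameters. By Doob's inequality, the $X_k(j)$ equal the partial sums of $x_t^*-\Phi_0+v_t$, up to errors whose largest absolute value has mean $o(h)$.

\emph{Step 2: comparison with a Gaussian array.} Cut each segment into $J$ equal pieces. On piece $(k,j)$, couple $h^{-1}\sum(x_t^*-\Phi_0)$ by quantiles to a variable $G_{k,j}\sim\mathcal N(0,\sigma^2\tau/J)$, using fresh randomness at atoms. The $L^1$ error is $o(1)$, and $G_{k,j}$ is independent of everything before the piece. Let $b_{k,j}=h^{-1}\sum v_t$ over the piece, and let $b_{k,0}=0$. By Cauchy--Schwarz,
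\begin{equation}\label{eq:energy}
\E\sum_{k,j}b_{k,j}^2\le\frac\tau J\,2\kappa(1+\eta)r .
\end{equation}
Put $y_{k,j}=G_{k,j}+b_{k,j-1}$. Write $\Gamma(y)$ and $\Gamma(G)$ for $\Gamma$ applied to the partial sums in $j$. The $j$th partial sum of $y_k$ differs from $X_k(jn/J)/h$ by $b_{k,j}$ and an error that is $o(1)$ in $L^1$. Use \eqref{eq:fold} and \eqref{eq:energy} for the terms $1\le k<K$ of $\Gamma$. Each of the two remaining terms has mean at most $2\sigma\sqrt\tau+\sqrt{2\kappa(1+\eta)\tau r}$. Therefore
\begin{equation}\label{eq:gam}
\E\Gamma(y)\le\frac1h\sum_{k=1}^{K-1}\E Z_{t_1+kM}+C\tau\sqrt K+C_{K,\tau}J^{-1/2}+o(1),
\end{equation}
where $C$ does not depend on $\eta,\tau,K,J$.

In chronological order, the shifts $b_{k,j-1}$ are bounded and predictable. Under the probability density
\[
\exp\Big(-\frac J{\sigma^2\tau}\sum_{k,j}\big(b_{k,j-1}G_{k,j}+\tfrac12b_{k,j-1}^2\big)\Big),
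\]
the array $y$ has the original law of $G$. Jensen's inequality and \eqref{eq:energy} give
\begin{equation}\label{eq:var}
-\log\E e^{-\theta\tau\Gamma(G)}\le\theta\tau\E\Gamma(y)+\theta r .
\end{equation}

\emph{Step 3: choosing the parameters.} By path continuity and bounded convergence, the left side of \eqref{eq:var} tends to $-\log\E e^{-\theta\tau\sigma\Gamma(B)}$ as $J\to\infty$. Apply Lemma \ref{lem:bm} with $b=\theta\tau\sigma$, rescale $z$ by $\sigma$, and use \eqref{eq:c} and \eqref{eq:gam}. For $J$ large and then $M$ large,
\[
\Theta\ge K\tau(1-\eta)c-\frac{K+1}\theta\log\frac1\eta-C\tau^2\sqrt K-1 .
\]
Choose $\eta$ small, then $\tau$ large, then $K$ large. This gives $\Theta\ge K\tau(c-\eta_1/2)\ge(K+2)\tau(c-\eta_1)$.

\emph{Step 4: averaging.} Sum over $t_1=t_0,\dots,t_0+M-1$ and condition on $\cF_{t_0}$. Each $\rho_t$ is counted at most $n\le\tau h^2$ times. Each $Z_t$ is counted at most once, with coefficient $\tau/h=\tau h^2/M$. Dividing by $\tau h^2$ proves the lemma.
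\end{proof}

Now take a stable causal policy. Put $D_0=\sqrt M\log M$, and for $t\ge M$ define
\[
\omega_t=\frac1M\Big(Z_t+\sum_{r=t-M+1}^t\rho_r\Big),\qquad
X_t=D_0+\frac1M\sum_{j=0}^{M-1}(V_{t-j}+S_t-S_{t-j}).
\]
Then $0\le\omega_t\le C$, and \eqref{eq:V} gives
\begin{equation}\label{eq:X}
X_t-X_{t-1}=\zeta_t-\eps+\omega_t .
\end{equation}
In particular $\av\omega=\eps$. With $T=(K+2)M$, Lemma \ref{lem:waste} yields
\begin{equation}\label{eq:omega}
\E\Big[\frac1T\sum_{t=t_0+1}^{t_0+T}\omega_t\ \Big|\ \cF_{t_0}\Big]\ge(c-\eta_1)M^{-2/3}.
\end{equation}

\emph{Part (a).} For $M\ge M_0$, stability thus requires $\eps\ge(c-\eta_1)M^{-2/3}$. A policy that obeys a window with $M<M_0$ also obeys the window with the same $I$ whose length is a multiple of $M$ in $[M_0,2M_0]$. It is therefore unstable for small $\eps$. Taking $\eta_1$ small proves (a).

\emph{Part (b).} Here $\eps\le M^{-3/5}$, so $D_0\eps\to0$ and $T\eps\le D_0$ for large $M$. For $t_0<t\le t_0+T$, equation \eqref{eq:X} and $\omega\ge0$ give
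\[
\hat X_{t-1}\ge\hat X_{t_0}-|S_{t-1}-S_{t_0}|-T\eps .
\]
By Hoeffding's inequality, $\E[|S_{t-1}-S_{t_0}|\,\omega_t]$ is at most $D_0\E\omega_t$ plus a negligible term. Multiply the last display by $\omega_t$, average over $t$ and $t_0$, and use \eqref{eq:omega}. This gives
\[
\av{\hat X_{t-1}\omega_t}\ge(c-\eta_1)M^{-2/3}\av{\hat X}-o(1),
\]
uniformly in the truncation level $R$.

The event $X_t<C_1$ has negligible probability, and $\av{X^+}\le\av V+2D_0$. Since $\zeta_t$ is independent of the past and $\av\omega=\eps$, the second term of \eqref{eq:drift} is at least $\nu^2-o(1)$ when $R$ is large enough. Substituting \eqref{eq:X} into the first term gives
\[
2\big(\eps-(c-\eta_1)M^{-2/3}\big)\big(\av V+2D_0\big)\ge\nu^2-o(1).
\]
In the range of (b), $\eps-cM^{-2/3}$ is at least a fixed multiple of $\eps$. Letting $\eta_1\to0$ proves (b). \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:short}, Part (c)}\label{app:upper}
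Fix $K\ge2$. Constants may depend on $K$, except those in $O(1/K)$. Let $z=2c/3$ be the minimizer in \eqref{eq:c}, and put
\[
Z=zM^{1/3},\quad\ell=\lfloor\sqrt M\rfloor,\quad m=\lfloor M/\ell\rfloor,\quad T=Km\ell,\quad D=\sqrt\ell\log\ell=o(Z).
\]
Time is divided into \emph{blocks} of $T$ slots, each made of $Km$ frames of $\ell$ slots. In this appendix $\rho_t$ does not include padding.

\emph{Step 1: the law of the plan.} For $y\in\mathbb R^{Km}$ write $\hat y_j=y_1+\dots+y_j$. Let $\mathcal A$ be the set on which
\begin{gather*}
|y_j|\le D,\qquad|\hat y_j|\le(K+1)Z,\qquad\hat y_{Km}\ge-Z,\qquad\hat y_j-\hat y_{j-m}\le Z\ \ (j\ge m),\\
\hat y_j\le Z/2\ \ (j\le m),\qquad\hat y_{Km}-\hat y_j\le Z/2\ \ (j\ge(K-1)m).
\end{gather*}
Let $P_{\mathcal A}$ be its probability when the coordinates are i.i.d.\ $\mathcal N(0,\sigma^2\ell)$. We claim that
\begin{equation}\label{eq:PA}
\log(1/P_{\mathcal A})\le\sigma^2m\ell\,E_K(KZ)+O(1).
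\end{equation}
Realize the $k$th group of $m$ coordinates as the increments of a Brownian motion $B_k$ with variance $\sigma^2$ per slot. Suppose that the $K$ paths $(k-\frac12)Z-B_k$ stay ordered in $(0,KZ)$ during $[0,m\ell]$, and that $-Z/K<B_k(m\ell)<0$ for each $k$. Then $B_1<Z/2$, $B_{k+1}-B_k<Z$ and $-B_K<Z/2$ throughout. All the conditions of $\mathcal A$ other than $|y_j|\le D$ follow.

Rescale space by $Z$ and time by $Z^2/\sigma^2$. The simplex, the starting point and the open terminal set are then fixed, and the duration $t$ tends to infinity. By the eigenfunction expansion, the event just described has probability at least $e^{-tE_K(K)}/C$. Also, from any starting point, survival for any time $t'$ has probability at most $Ce^{-t'E_K(K)}$. Use the latter bound before and after a given frame. By the Markov property, the probability of surviving and having $|y_j|>D$ is at most $Ce^{-tE_K(K)}$ times a negligible factor. A union bound over $j$ proves \eqref{eq:PA}.

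\emph{Step 2: sampling the plan causally.} At the end of frame $j$, the BS couples that frame's sum $\sum(x_t^*-\Phi_0)$ by quantiles to $G_j\sim\mathcal N(0,\sigma^2\ell)$, randomizing at atoms. The $G_j$ are independent. Consider the Gaussian law conditioned on $\mathcal A$. Let $y_j$ be the image of $G_j$ under the increasing map onto the conditional law of its $j$th coordinate given $y_1,\dots,y_{j-1}$. Then $y\in\mathcal A$ almost surely.

Talagrand's inequality \cite{Tal} states that the increasing map from $\mathcal N(0,v)$ to another law has mean squared displacement at most $2v$ times the relative entropy of that law with respect to $\mathcal N(0,v)$. With the chain rule for relative entropy, it gives
\begin{equation}\label{eq:tal}
\sum_j\E(y_j-G_j)^2\le2\sigma^2\ell\log(1/P_{\mathcal A}).
\end{equation}

\emph{Step 3: one block.} The block is given a nominal rate $\bmu$ with $|\bmu-\bl|\le M^{-2/5}$. Put $\bar x=\Phi_0+\bw\cdot(\bmu-\bl)$ and $\bv=H^{-1}\bw/\kappa$, so that $\bw\cdot\bv=1$ and $\bv^TH\bv=1/\kappa$. Frame $j$ uses the rule $\pi_{\bmu+b_j\bv/\ell}$, where
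\[
b_1=0,\qquad e_j=\sum_{t\text{ in frame }j}(x_t-\bar x-b_j/\ell),\qquad b_{j+1}=y_j-e_j .
\]
If a partial sum of $e_j$ would leave $[-D,D]$, all SUs are silent from that slot to the end of the block. Thus $|b_j|\le2D$, and $\varphi_j\triangleq\varphi(\bmu+b_j\bv/\ell)=O(D^2/\ell^2)$. The summands of $e_j$ have conditional mean $\varphi_j$, and $\ell\varphi_j=o(D)$. So an interruption has negligible probability, and it changes the moments below by negligible amounts.

We have $\sum_{i\le j}(b_i+e_i)=\hat y_{j-1}+e_j$. Until an interruption, the cumulative sum of $x_t-\bar x$ is therefore $\hat y_j+O(D)$ throughout frame $j$. After an interruption, bound $x_t=0$ by $\bar x+y_j/\ell\ge0$. The resulting upper sequence satisfies the same relation. By the definition of $\mathcal A$, the sum of $x_t-\bar x$ over $M$ consecutive slots of a block is at most $Z+O(D)$. Over an initial or final stretch of at most $M$ slots, it is at most $Z/2+O(D)$. Hence, if all blocks have the same $\bar x$, then almost surely
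\begin{equation}\label{eq:win}
x_{t+1}+\dots+x_{t+M}\le M\bar x+Z+O(D)\qquad\text{for all }t .
\end{equation}

\emph{Step 4: the regret of a block.} We first show that $\E(G_j-e_j)^2=O(D)$. The difference between $G_j$ and $\sum(x_t^*-\Phi_0)$ is $O(1)$ in $L^1$, and both variables have sub-Gaussian tails on the scale $\sqrt\ell$. So its second moment is $O(D)$. The difference between $e_j$ and $\sum(x^*_t-\Phi_0)$ has conditional mean $\ell\varphi_j=O(\log^2M)$. By Lemma \ref{lem:slot}, its conditional variance is $O(\ell\sqrt{\varphi_j})=O(D)$.

It follows that $\ell^{-1}\sum_j\E(G_j-e_j)^2=O(D)=o(M^{1/3})$. Also $T|\bmu-\bl|^2=o(M^{1/3})$. Write $b_{j+1}=(y_j-G_j)+(G_j-e_j)$. Use the quadratic expansion of $\varphi$, the triangle inequality in $L^2$, and then \eqref{eq:tal}, \eqref{eq:PA} and \eqref{eq:eig}. This gives
\begin{equation}\label{eq:blockreg}
\E\sum_{t\text{ in block}}\rho_t\le\frac{\sigma^2}\kappa\log\frac1{P_{\mathcal A}}+o(M^{1/3})
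\le\Big(\frac{\pi^2\sigma^4}{6\kappa z^2}+O(1/K)\Big)TM^{-2/3}.
\end{equation}

\emph{Step 5: the service of a block.} Put $D'=\sqrt M\log^3M$. The partial sums of the $e_j$ are a martingale with bounded slot increments plus $O(TD^2/\ell^2)=O(\sqrt M\log^2M)$. Moreover $\sum_{i\le j}b_i=\hat y_{j-1}-\sum_{i<j}e_i$. In frame $j$, the conditional mean of $\bR_t-\bmu$ is $b_j\bv/\ell$. By Azuma's inequality, the following \emph{good event} fails with negligible probability: there is no interruption, and all partial sums in the block of $(\bA_t-\bl)-(\bR_t-\bmu)$ and of $\zeta_t$ are bounded by $D'$.

\emph{Step 6: joining the blocks.} Let $\eps_1=\eps-(1+1/K)zM^{-2/3}$. Give block $k$ the nominal rate
\[
\bmu_k=\bl+\one/T+\eps_1\bp+\Pi\bn_{k-1}/T .
\]
Here $\bn_0=\mathbf 0$, and $\bn_k$ is the sum of $(\bA_t-\bl)-(\bR_t-\bmu_k)$ over block $k$ on the good event and zero otherwise. Since $\eps\le M^{-3/5}$, we have $|\bmu_k-\bl|\le M^{-2/5}$ for large $M$. All blocks have $\bar x=\Phi_0+\eps_1+\bw\cdot\one/T$. The right side of \eqref{eq:win} is then $MI-Z/K+O(D)\le MI$, so the window is obeyed.

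Lemma \ref{lem:bal} applies with $\delta=1/T$, $u_k=T\eps_1$ and $D'$ in place of $D$. On the good event, \eqref{eq:identity} gives
\[
\bw\cdot\bn_k=\sum\zeta_t-\sum(x_t-\bar x)+\sum\rho_t,
\]
and $-Z-O(D)\le\sum(x_t-\bar x)\le O(Z)$. By \eqref{eq:blockreg} and \eqref{eq:c}, the conditional mean of $\bw\cdot\bn_k-u_k$ is at most
\[
-T\big(\eps-(c+O(1/K))M^{-2/3}\big).
\]
The same identity shows that $0\le\sum\rho_t=O(D')$ on the good event. So $\E(\sum\rho_t)^2=O(D'M^{1/3})=o(M)$. Since $Z$ and $u_k$ are $o(\sqrt M)$, the conditional second moment of $\bw\cdot\bn_k-u_k$ is $(1+o(1))T\nu^2$. For large $K$, Lemmas \ref{lem:king} and \ref{lem:bal} give
\[
\lambda_i\bW_i\le p_i\,\frac{(1+o(1))\nu^2}{2\big(\eps-(c+O(1/K))M^{-2/3}\big)}+O(D').
\]
Finally $D'=o(1/\eps)$, because $M\le\eps^{-5/3}$. Letting $K\to\infty$ sufficiently slowly proves (c). \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:curved}}\label{app:curved}
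Let $\bR(\mathbf y)$ be the service of an action that maximizes $\mathbf y\cdot\bR-x$, with $\bR(\bw)$ taken from $\pi_{\bl}$. We first show that $\E|\bR(\bw+\mathbf u)-\bR(\bw)|=O(|\mathbf u|)$ for small $\mathbf u$.

The best rate for SU $i$ alone is $\log(y_i\gamma_i/g_i)$ clipped to the feasible range. It is Lipschitz in $y_i$ near $w_i$. So it suffices to bound the probability that two different SUs $i$ and $j$ transmit at $\bw$ and at $\bw+\mathbf u$, respectively.

Put $f_i(\gamma)=\max_P[w_i\log(1+P\gamma)-Pg_i]$. This function is nondecreasing, and strictly increasing where it is positive. The derivative of $\log\log(1+z)$ with respect to $\log z$ is bounded away from zero for bounded $z$. Hence the best value of SU $i$ at weight $w_i+u_i$ lies between $f_i(\gamma_ie^{-b})$ and $f_i(\gamma_ie^b)$, where $b=C|\mathbf u|$. A change from $i$ to $j$ therefore implies
\[
f_i(\gamma_ie^{-b})\le f_j(\gamma_je^b)\le f_i(\gamma_i)\quad\text{or}\quad f_j(\gamma_j)\le f_i(\gamma_i)\le f_j(\gamma_je^b),
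\]
with a positive middle term. Given the other gains, these confine $\log\gamma_i$ or $\log\gamma_j$, respectively, to an interval of length $b$. The probability is thus $O(|\mathbf u|)$.

Let $\Phi^*(\mathbf y)=\E\max(\mathbf y\cdot\bR-x)$, which is the convex conjugate of $\Phi$. Then
\[
\Phi^*(\bw+\mathbf u)-\Phi^*(\bw)-\bl\cdot\mathbf u\le\mathbf u\cdot\E[\bR(\bw+\mathbf u)-\bR(\bw)]\le C|\mathbf u|^2 .
\]
Fenchel's inequality with $\mathbf u=(\bmu-\bl)/(2C)$ gives $\varphi(\bmu)\ge|\bmu-\bl|^2/(4C)$ near $\bl$. So $H$ is positive definite.

Finally, $x^*$ always equals one of $0$, $I_{\rm inst}$, $P_{\max}g_i$ and $w_i-g_i/\gamma_i$, and the last two have no atoms. If $x^*$ were constant, $\Phi_0$ would be $0$ or $I_{\rm inst}$. Then $\Phi$ would have an extremum at the interior point $\bl$, contradicting $\bw\neq\mathbf 0$. Hence $\sigma^2>0$. \hfill$\blacksquare$

\end{document}
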